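\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\clip{\operatorname{clip}}
\def\ent{\operatorname{ent}}
\def\dT{\delta_{\rm DT}}

\title{Partial Fourier and Hadamard Compressed Sensing up to the Donoho--Tanner Transition With a Constant Number of Transforms per Digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast transforms make each iteration of a compressed sensing algorithm cheap, but the known guarantees lose a polylogarithmic factor in the number of iterations at linear sparsity. A uniform analysis cannot avoid such a loss, because partial Fourier and Hadamard matrices can have null vectors of sublinear sparsity. This paper shows that the loss does not occur for typical signals. We consider Bernoulli--Gaussian signals and randomly sampled rows of a Fourier or Walsh--Hadamard matrix, anywhere below the Donoho--Tanner transition. The relaxed ONE-L1 algorithm, followed by soft thresholding outside the detected support, converges to the signal at a linear rate that is independent of the dimension $N$. Relative error $\varepsilon$ thus costs $O(N\log N\log(1/\varepsilon))$ operations, simultaneously for all $\varepsilon\in(0,1/2)$. White noise is amplified by at most a constant factor. The main step is a delocalization theorem for a general class of iterations, valid for a number of steps that grows with $N$.
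\end{abstract}

\begin{IEEEkeywords}
Augmented Lagrange multiplier, compressed sensing, delocalization, partial Fourier matrix, phase transition, sparsity-undersampling tradeoff.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} compressed sensing, a $k$-sparse signal $x^o$ of length $N$ is to be recovered from $n<N$ measurements $b=Ax^o$, possibly corrupted by noise. The benchmark decoder is basis pursuit,
\[
(\mathrm{BP})\qquad \min_x\|x\|_1\ \text{ subject to }Ax=b .
\]
When $n/N\to\delta$ and $k/N\to p$, its success for Gaussian $A$ is governed by the Donoho--Tanner (DT) transition. The same transition was observed for subsampled fast transforms \cite{DT}, and this has recently been proved by Chen \emph{et al.} \cite{Chen}. Such matrices are used because $A$ and $A^*$ can be applied in $O(N\log N)$ operations. It remains to ask how many applications are needed.

For $AA^*=I$, Yang, Zhang, Deng and Lu \cite{Yang} derived from the augmented Lagrange multiplier (ALM) method the relaxed orthonormal expansion algorithm, rONE-L1:
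\begin{equation}\label{rone}
\begin{split}
x_{t+1}&=S_{\lambda_t}(x_t+A^*z_t),\\
z_t&=b-A[(1+\kappa)x_t-\kappa x_{t-1}]+\kappa z_{t-1}.
\end{split}
\end{equation}
Here $x_0=x_{-1}=0$, $z_{-1}=0$, $S_\lambda$ is soft thresholding, $\lambda_t=\lambda_0r^{-t}$ and $\kappa=1/r$. They proved convergence to some feasible point. Their simulations suggest much more: with a fast transform and a factor $r>1$ that \emph{does not depend on $N$}, the signal is recovered essentially up to the DT curve. Each digit of accuracy would then cost a bounded number of transforms.

Existing theory does not give this. The optimality theorem for inexact ALM in \cite{Lin} requires $\sum_t\lambda_t=\infty$. For Gaussian matrices, approximate message passing \cite{DMM} and projected gradient descent \cite{ORS} reach the DT curve at geometric rates, but an iteration costs order $N^2$. Analyses of continuation and restart schemes \cite{XZ,RBA,Colbrook,DW} rest on restricted isometry or sharpness constants. For partial Fourier matrices, combining restarts with \cite{Chen} and \cite{RV} gives a polylogarithmic number of iterations per digit, and Remark~\ref{obstruction} shows that the underlying constants really deteriorate with $N$. Universality theorems for first-order methods \cite{DSL,WZF,GJKP,Chen} avoid these constants. They treat a fixed number of iterations, however, and so do not give convergence to the signal at finite $N$. Growing numbers of iterations have been treated for Gaussian matrices, e.g., in \cite{Rush}. Sparse FFT algorithms such as \cite{FFAST} are very fast but choose their own sampling pattern.

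This paper removes the dependence on $N$ for randomly subsampled Fourier and Walsh--Hadamard matrices. For every $(\delta,p)$ below the DT curve, we find $r>1$ and $C$ such that, for a Bernoulli--Gaussian signal and with probability tending to one,
\[
\|x_t-x^o\|_2\le Cr^{-t}\|x^o\|_2\quad\text{for every }t\ge0 .
\]
The first $\lfloor(\log N)^{1/3}\rfloor$ iterates are those of rONE-L1 (Theorem~\ref{thm:one}). The later ones come from iterative soft thresholding in which the detected support is exempt from shrinkage (Theorem~\ref{thm:main}), a device taken from \cite{VL,WY}. To our knowledge, this is the first algorithm proved to reach the DT curve with these matrices in time $O(N\log N\log(1/\varepsilon))$ for all $\varepsilon$.

The proof shows that the iterates avoid the badly conditioned directions. A vector that is both sparse and nearly in $\ker A$ must have a concentrated Fourier transform. We prove that the Fourier coefficients of the iterates are instead nearly Gaussian (Theorem~\ref{thm:deloc}). No state evolution is computed. Invariance under translations and modulations determines the means of all the Jacobian products involved, and Gaussian concentration controls their fluctuations.

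Section II describes the problem. Section III proves delocalization, and Section IV applies it to the algorithms. Section V concludes.

\section{Problem and Preliminaries}

\subsection{Preliminary: Notation}

Let $\cG$ be an abelian group of order $N$, let $\Phi$ be its unitary Fourier matrix, and write $\hat w=\Phi w$. Two cases are treated together:
\begin{itemize}
\item $\F=\mathbb C$ and $\cG$ is arbitrary, which gives the DFT of any size in any number of dimensions;
\item $\F=\mathbb R$ and $\cG=\mathbb Z_2^m$, which gives the Walsh--Hadamard transform.
\end{itemize}
We use $\langle u,v\rangle=\operatorname{Re}u^*v$ and $\|\cdot\|=\|\cdot\|_2$. Derivatives are taken over $\mathbb R$. A standard Gaussian $Z\in\F$ has $\E|Z|^2=1$ and uniform sign or phase. Put
\[
S_\lambda(v)=\operatorname{sgn}(v)(|v|-\lambda)_+,\qquad \clip_\lambda(v)=v-S_\lambda(v).
\]
Both are 1-Lipschitz in $v$ and in $\lambda\ge0$. We abbreviate ``with probability tending to one as $N\to\infty$'' by w.h.p., and always take $N$ large. Constants $C$ do not depend on $N$. Throughout,
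\begin{equation}\label{scales}
T=\lfloor(\log N)^{1/3}\rfloor,\quad \eta=e^{-\sqrt{\log N}},\quad L=\log^4N .
\end{equation}
For fixed $c>0$ and $C>1$, these scales satisfy
\[
L^Ce^{-cT}\to0,\qquad C^T\eta^c\to0,\qquad \eta^{-CT}=N^{o(1)}.
\]

\subsection{Problem Description}

Fix $\delta,p\in(0,1)$. The following variables are all independent: $\omega_l\sim\mathrm{Bernoulli}(\delta)$ for each frequency $l$, and, for each $i\in\cG$, $s_i\sim\mathrm{Bernoulli}(p)$ and a pair $\xi_i=(\xi_i^1,\xi_i^2)$ of independent standard Gaussians. The matrix $A$ consists of the rows of $\Phi$ in $\Omega=\{l:\omega_l=1\}$. We set
\[
x^o_i=s_i\xi^1_i,\qquad \bar x=x^o+\sigma\xi^2,\qquad b=A\bar x .
\]
Thus $x^o$ has support $\cS=\{i:s_i=1\}$, and the measurements carry white noise of level $\sigma\in[0,1]$. The level may depend on $N$ and may be zero. Let $P=A^*A$ and $Q=I-P$.

We say that $(\delta,p)$ is below the DT curve if $\delta>\dT(p)$, where
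\[
\dT(p)=\min_{a\ge0}\left\{p(1+a^2)+(1-p)\E(|Z|-a)_+^2\right\}.
\]
This function is concave, hence continuous on $(0,1)$.

\subsection{Known Results}

\begin{fact}[{\cite[Theorem 1 and Proposition 3]{Chen}}]\label{margin}
If $\delta>\dT(p)$, there is $\gamma\in(0,1]$ such that, w.h.p.,
\begin{equation}\label{eq:margin}
\langle\operatorname{sgn}x^o,h\rangle+\|h_{\cS^c}\|_1\ge\gamma\|h\|_1\quad\text{for all }h\in\ker A.
\end{equation}
Equivalently, $\|x^o+h\|_1-\|x^o\|_1\ge\gamma\|h\|_1$ on $\ker A$.
\end{fact}

The statement in \cite{Chen} is for uniform sets $\Omega$ and $\cS$ of prescribed sizes. Inequality \eqref{eq:margin} is preserved when $\Omega$ grows or $\cS$ shrinks. The Bernoulli version therefore follows by coupling with a slightly smaller $\delta$ and a slightly larger $p$. The same theorem shows that $(\mathrm{BP})$ fails when $\delta<\dT(p)$.

\begin{fact}[\cite{RV}]\label{rip}
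Let $s_0=N/\log^5N$. W.h.p., every $h$ with at most $s_0$ nonzero entries satisfies $\|Ph\|^2\ge\frac\delta2\|h\|^2$.
\end{fact}

\begin{fact}[Symmetrization and contraction \cite{Maurer}]\label{sampling}
Let $\cH\subset\F^N$ be bounded, let $\Psi_i:\F\to\mathbb R$ be $\Lambda$-Lipschitz, and let $\iota_i$ be independent $\mathrm{Bernoulli}(\tau)$ variables. Then
\[
\E\sup_{h\in\cH}\sum_i(\tau-\iota_i)\Psi_i(h_i)\le3\Lambda\,\E\sup_{h\in\cH}\langle\varsigma,h\rangle,
\]
where the real coordinates of $\varsigma\in\F^N$ are independent uniform signs.
\end{fact}

\begin{fact}\label{gauss}
Let $F$ be a smooth real function of a standard real Gaussian vector, with bounded gradient. For $q\ge2$, the Maurey--Pisier inequality \cite{Pisier} gives
\begin{equation}\label{MP}
\|F-\E F\|_{L^q}\le2\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{L^q}.
\end{equation}
Put $\Theta=(\E\|\nabla F\|^4)^{1/4}(\E\|\nabla^2F\|_{\rm op}^4)^{1/4}$. By Chatterjee's second-order Poincar\'e inequality \cite[Theorem 2.2]{Chatterjee}, the total variation distance between $F$ and the normal law with the same mean and variance is at most $2\sqrt5\,\Theta/\operatorname{Var}F$.
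\end{fact}

For centered $F$, the last statement implies
\begin{equation}\label{reverse}
(\E F^2)^{1/2}\le4\,\E|F|+7\sqrt\Theta .
\end{equation}
Indeed, if $\E F^2\ge45\Theta$, the distance is at most $0.1$, so $|F|$ exceeds half its standard deviation with probability at least $1/2$. We also use Gaussian concentration for Lipschitz functions and the Efron--Stein inequality \cite{BLM}.

\begin{rem}\label{obstruction}
Suppose that $N$ is a power of two. The dual group has a subgroup of order $m\asymp\log N$ with $(1-\delta)^m\ge N^{-1/2}$. W.h.p., one of its $N/m$ cosets misses $\Omega$. The inverse transform $h$ of the indicator of that coset lies in $\ker A$ and has $N/m$ nonzero entries. This is the classical comb obstruction \cite{CRT}. So $A$ has no restricted isometry property at any linear sparsity. Moreover, $\|h\|_1\le C\sqrt{N/\log N}\,\|h\|$, so the Euclidean sharpness constant of $(\mathrm{BP})$ is smaller than the Lipschitz constant $\sqrt N$ of the $\ell_1$ norm by a factor of order at least $\sqrt{\log N}$.
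\end{rem}

\section{Delocalization of the Iterates}

A \emph{local map} is a deterministic function $f:\F\times\mathbb R\times\F^2\to\F$, possibly depending on $N$, that is 3-Lipschitz in its first argument, $(4\log N)$-Lipschitz in the other two, and satisfies
\[
f(\theta v,s,\theta\xi)=\theta f(v,s,\xi)\qquad(\theta\in\F,\ |\theta|=1).
\]
It acts on vectors by $f(v)_i=f(v_i,s_i,\xi_i)$. A \emph{local recursion} starts at $v_{-1}=0$ and has the form
\begin{equation}\label{local}
v_{t+1}=f_{t,1}(v_t)+Pf_{t,2}(v_t),\qquad w_t=f_{t,3}(v_t),
\end{equation}
with local maps $f_{t,1},f_{t,2},f_{t,3}$. We show that the outputs $w_0,\dots,w_T$ do not resemble the vectors of Remark~\ref{obstruction}. No relation between $\delta$ and $p$ is assumed in this section.

\subsection{Smoothing and Symmetry}

Write $s_i=1\{\zeta'_i\le a'\}$ and $\omega_l=1\{\zeta_l\le a\}$ with independent standard real Gaussians $\zeta_i',\zeta_l$. All the randomness is then carried by the Gaussian vector $X=(\xi,\zeta',\zeta)$. The \emph{smoothed recursion} $(\tilde v_t,\tilde w_t)$ is obtained from \eqref{local} by three changes.
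\begin{enumerate}
\item Replace $s_i$ by $\tilde s_i=\varphi_1(\zeta'_i)$ and $\omega_l$ by $\tilde\omega_l=\varphi_2(\zeta_l)$. Here $\varphi_1,\varphi_2$ are shifted and rescaled copies of a fixed smooth step with values in $[0,1]$. They agree with the indicators outside intervals of length $\eta$ and $\eta^5$, respectively.
\item Convolve each local map with a standard radial mollifier of radius $\eta$. The result is again a local map and differs from the original by at most $C\eta\log N$.
\item Replace $Py$ by $\Phi^*\big(\tilde\omega_l\psi(\hat y_l)\big)_l$. The map $\psi:\F\to\F$ is smooth and 1-Lipschitz, has second derivative bounded by a constant, and commutes with unimodular scalars. It equals the identity on $\{|y|\le\eta^{-3}\}$ and is bounded by $2\eta^{-3}$.
\end{enumerate}

We call an application of a smoothed local map a \emph{time layer}, and the operation in 3) a \emph{frequency layer}. There are at most $4(T+2)$ layers. A \emph{site} $j$ is a time index or a frequency, and $e_j$ is the corresponding standard or Fourier basis vector. At each site $j$ of its own type, a layer applies one fixed smooth function to an argument $z_j$. This argument consists of the coordinate $e_j^*y$ of the incoming vector $y$ and the Gaussians attached to $j$.

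Let $U$ be the product of a translation, a modulation by a character, and a unimodular scalar. In both bases, $U$ permutes the coordinates and multiplies them by unimodular scalars. Apply $U$ to $\xi^1$ and $\xi^2$, and apply the associated permutations to $\zeta'$ and $\zeta$. This preserves the law of $X$. By induction over the layers,
\begin{equation}\label{equiv}
\text{every layer output $y$ is replaced by $Uy$.}
\end{equation}

\begin{lem}\label{smooth}
Let $K=\eta^{-20}$.
\begin{enumerate}
\item[(a)] The scalar function of each layer has second derivative of norm at most $K$. The argument $(z_j)_j$ and the output of each layer are $K$-Lipschitz functions of $X$.
\item[(b)] The output $y$ of each time layer satisfies $\E[\hat y_l\mid\zeta]=0$ and $\E[|\hat y_l|^2\mid\zeta]\le2\eta^{-4}$. The event $\cE$ that $|\hat y_l|<\eta^{-3}$ for all such $y$ and all $l$ has probability at least $1-N^{-2}$.
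\item[(c)] W.h.p., $\max_{t\le T}\|w_t-\tilde w_t\|\le\eta^{2/5}\sqrt N$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The second derivatives are $O(\eta^{-13})$. A time layer is $O(\eta^{-1}\log N)$-Lipschitz in its own Gaussians, and a frequency layer is $O(\eta^{-8})$-Lipschitz in its own Gaussians. One step of the recursion multiplies a perturbation of $\tilde v_t$ by at most 6. Since $C^T\log N\le\eta^{-1}$, this proves (a). It also shows that, for fixed $\zeta$, all layer outputs are $\eta^{-2}$-Lipschitz in $(\xi,\zeta')$.

Taking $U=-I$ in \eqref{equiv} gives $\E[\hat y_l\mid\zeta]=0$. Gaussian concentration for the real and imaginary parts gives the second moment bound, and
\[
\mathbb P(|\hat y_l|\ge\eta^{-3})\le4\exp(-\eta^{-2}/4).
\]
A union bound completes (b).

For (c), let $y$ be the smoothed version of $f_{t,2}(v_t)$. On $\cE$, the quantity $\|v_{t+1}-\tilde v_{t+1}\|$ is at most
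\[
6\|v_t-\tilde v_t\|+C\log N\big(\|s-\tilde s\|+\eta\sqrt N\big)+\|(\omega-\tilde\omega)\hat y\|,
\]
where the last product is entrywise. We have $\E\|s-\tilde s\|^2\le\eta N$. By (b), $\E\|(\omega-\tilde\omega)\hat y\|^2\le\eta^5\cdot2\eta^{-4}N$. Iterating and then applying the output map gives
\[
\E\Big[1_\cE\max_{t\le T}\|w_t-\tilde w_t\|\Big]\le C^T\log N\sqrt{\eta N}.
\]
Markov's inequality proves (c).
\end{IEEEproof}

\subsection{Products of Jacobians}

A \emph{factor} is one third of the derivative of a layer with respect to its incoming vector, or the adjoint of this operator. It is a random $\mathbb R$-linear operator $D$ of norm at most one, block diagonal in the time or frequency basis. Let $D_j$ be its blocks, and let a dot denote differentiation along a unit direction of $X$. Lemma~\ref{smooth}(a) gives
\begin{equation}\label{blocks}
\sum_j\|\dot D_j\|_{\rm op}^2\le K^4 .
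\end{equation}
A \emph{word} of length $m$ is a product of $m$ factors, chosen deterministically. A \emph{test vector} at site $j$ is $e_j$ or, in the complex case, $\sqrt{-1}\,e_j$. Define
\[
\ent(W)=\max|\langle a,Wa'\rangle|,
\]
where the maximum is over test vectors $a,a'$ at different sites, of the same type or not.

\begin{lem}\label{words}
Uniformly over words $W$ of length at most $2T+3$, we have $\|\ent(W)\|_{L^4}\le N^{-1/2+o(1)}$.
\end{lem}

\begin{IEEEproof}
We first compute the mean. Under the transformation in \eqref{equiv}, each factor $D$ becomes $UDU^{-1}$. Hence $\E W$ commutes with every $U$. Commuting with scalars makes it $\F$-linear, commuting with modulations makes it diagonal, and commuting with translations makes it a multiple of $I$. Its norm is at most one. For test vectors at different sites, therefore,
\begin{equation}\label{mean}
|\E\langle a,Wa'\rangle|\le|a^*a'|\le N^{-1/2}.
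\end{equation}

Let $q=\lceil\log N\rceil$. Let $\epsilon_m$ be the larger of $N^{-1/2}$ and the maximum of $\|\ent(W)\|_{L^q}$ over words of length at most $m$. Then $\epsilon_0=N^{-1/2}$.

For a word of length $m$, a directional derivative of $\langle a,Wa'\rangle$ is a sum of $m$ terms, one for each splitting $W=W_1DW_2$. Put $u=W_1^*a$ and $u'=W_2a'$, and take coordinates in the basis of $D$. By \eqref{blocks}, the corresponding term satisfies
\[
|\langle u,\dot Du'\rangle|\le K^2\Big(\sum_j|u_j|^2|u'_j|^2\Big)^{1/2}.
\]
Every $j$ differs from the site of $a$ or from the site of $a'$. In the first case $|u_j|\le\sqrt2\ent(W_1^*)$, and in the second $|u'_j|\le\sqrt2\ent(W_2)$. As $\|u\|,\|u'\|\le1$, the term is at most
\[
\sqrt2K^2\big(\ent(W_1^*)+\ent(W_2)\big).
\]
Both words here are shorter than $W$.

Now use \eqref{MP} and \eqref{mean}. Taking a maximum over at most $16N^2$ pairs of test vectors multiplies an $L^q$ bound by at most $(16N^2)^{1/q}\le C$. Thus
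\[
\epsilon_m\le C\big(N^{-1/2}+m\sqrt q\,K^2\epsilon_{m-1}\big)\le K^3\epsilon_{m-1}.
\]
Since $K^{3(2T+3)}=N^{o(1)}$, the lemma follows.
\end{IEEEproof}

\subsection{Flat Spectra and an Uncertainty Inequality}

\begin{lem}\label{flat}
There is $C_1$, depending only on $\delta$, such that w.h.p.
\[
\|w_t\|\le C_1\left(\frac{\|\hat w_t\|_1}{\sqrt N}+\eta^{2/5}\sqrt N\right)\qquad(0\le t\le T).
\]
\end{lem}

\begin{IEEEproof}
Fix $t$, a frequency $l$ and a test vector $a$ at $l$. Put $F=\langle a,\tilde w_t\rangle$. We freeze $\zeta_l$ and differentiate with respect to all the other Gaussians. The gradient has norm at most $K$. By the chain rule, the second derivative along a unit direction is
\begin{equation}\label{hessian}
\ddot F=\sum_{\text{layers}}\ \sum_j\big\langle\beta_j,\,f''(z_j)[\dot z_j,\dot z_j]\big\rangle .
\end{equation}
Here $f$ is the scalar function of the layer, $\beta$ is the gradient of $F$ with respect to the output of the layer, and $\sum_j|\dot z_j|^2\le K^2$.

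Each $\beta$ is a sum of at most $2^{T+2}$ vectors $3^mWa$, where $W$ is a word of length $m\le2T+3$. Lemma~\ref{words} therefore bounds the $L^4$ norm of $\max_{j\ne l}|\beta_j|$ by $N^{-1/2+o(1)}$.

The site $j=l$ occurs only in frequency layers. With $\zeta_l$ frozen, the function applied there is $y\mapsto\tilde\omega_l\psi(y)$. On $\cE$ it is linear near its argument, so these terms of \eqref{hessian} vanish. Off $\cE$ they are at most $N^{o(1)}$. Since $\mathbb P(\cE^c)\le N^{-2}$, we obtain
\begin{equation}\label{smallhess}
(\E\|\nabla^2F\|_{\rm op}^4)^{1/4}\le N^{-1/2+o(1)} .
\end{equation}

The function $F$ depends on $\zeta_l$ only through $\tilde\omega_l$. Let $B$ be either of the events $\{\tilde\omega_l=0\}$ and $\{\tilde\omega_l=1\}$. Its probability is at least $\min(\delta,1-\delta)/2$, so \eqref{smallhess} also holds conditionally on $B$. On $B$, the variable $F$ is one fixed function of the other Gaussians, and it is centered by Lemma~\ref{smooth}(b). Inequality \eqref{reverse} gives
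\[
\E[F^2\mid B]^{1/2}\le4\,\E[\,|F|\mid B]+N^{-1/4+o(1)}.
\]
The remaining event $\{0<\tilde\omega_l<1\}$ contributes at most $\eta^5\cdot2\eta^{-4}$ to $\E F^2$. Combining the three events and the real and imaginary parts yields
\[
\big(\E|(\Phi\tilde w_t)_l|^2\big)^{1/2}\le C\,\E|(\Phi\tilde w_t)_l|+C\sqrt\eta,
\]
with $C$ depending only on $\delta$.

By \eqref{equiv}, the law of $|(\Phi\tilde w_t)_l|$ does not depend on $l$. Hence
\[
\E\|\tilde w_t\|\le C\,\E\|\Phi\tilde w_t\|_1/\sqrt N+C\sqrt{\eta N}.
\]
Both $\|\tilde w_t\|$ and $\|\Phi\tilde w_t\|_1/\sqrt N$ are $K$-Lipschitz in $X$. W.h.p., they are within $N^{1/4}$ of their means for all $t\le T$. Lemma~\ref{smooth}(c) transfers the inequality to $w_t$.
\end{IEEEproof}

\begin{thm}\label{thm:deloc}
There is $C_0\ge1$, depending only on $\delta$, with the following property. For every local recursion, w.h.p., all $0\le t\le T$ satisfy
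\begin{equation}\label{kashin}
\|w_t\|\le C_0\left(\|Pw_t\|+\frac{\|w_t\|_1}{\sqrt N}+\eta^{1/3}\sqrt N\right).
\end{equation}
\end{thm}

\begin{IEEEproof}
We use a selector argument of the kind familiar from \cite{Talagrand,RV}. Let $c=\delta/(2C_1)$. For a constant $M$ to be chosen, put
\[
\mathcal B=\{w:M\|w\|_1+c\sqrt N\|w\|\le1\}
\]
and $Y=\sup_{w\in\mathcal B}\sum_l(\delta-\omega_l)|\hat w_l|$.

The entries of $y=\Phi^*\varsigma$ have bounded fourth moments, and
\[
\langle y,w\rangle\le\sqrt M\|w\|_1+\|y1_{\{|y|>\sqrt M\}}\|\,\|w\| .
\]
The norm of the truncated vector has mean at most $C\sqrt{N/M}$. Fact~\ref{sampling} gives $\E Y\le3(1+C/c)/\sqrt M$, which is at most $1/2$ for large $M$.

If $w$ attains the supremum, resampling $\omega_l$ lowers $Y$ by at most $|\hat w_l|$. The Efron--Stein inequality gives $\operatorname{Var}Y\le1/(c^2N)$, so $Y\le1$ w.h.p. By homogeneity, and since $\sum_l\omega_l|\hat w_l|\le\sqrt N\|Pw\|$, every $w\in\F^N$ then satisfies
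\[
\delta\|\hat w\|_1\le\sqrt N\|Pw\|+M\|w\|_1+c\sqrt N\|w\| .
\]
Insert this into Lemma~\ref{flat}. The last term contributes $\|w_t\|/2$, which is absorbed on the left.
\end{IEEEproof}

\begin{rem}
Without its last term, \eqref{kashin} is a Kashin-type inequality, which holds for all vectors when the row space is uniformly random. For partial Fourier matrices it can fail, even with the last term, as the vectors of Remark~\ref{obstruction} scaled to norm $\sqrt N$ show. Theorem~\ref{thm:deloc} restores it along the trajectory. The error $\eta^{1/3}$ is smaller than every power of $1/\log N$, which allows us to follow an algorithm into the range of Fact~\ref{rip}.
\end{rem}

\section{Convergence of the Algorithms}

From now on $\delta>\dT(p)$, $\lambda_0>0$ is a constant, and $y_t=\lambda_t\sqrt N$. Both stages of the algorithm use the same scalar estimate.

\begin{lem}\label{scalar}
Let $0<\alpha\le1$, $R\ge30/\alpha$ and $1<r\le1+\alpha/(2R)$. Suppose that nonnegative numbers $V,V',E$ satisfy
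\[
V'+2\alpha y_tE\le V+15y_t^2,\qquad V'\le E^2+y_{t+1}^2 .
\]
If $V\le R^2y_t^2$, then $V'\le R^2y_{t+1}^2$.
\end{lem}

\begin{IEEEproof}
Otherwise $E\ge\sqrt{R^2-1}\,y_t/r\ge\frac34Ry_t$, and so
\[
V'\le\big(R^2-\tfrac32\alpha R+15\big)y_t^2\le(R^2-\alpha R)y_t^2 .
\]
Since $r^{-2}\ge1-2(r-1)\ge1-\alpha/R$, this is at most $R^2y_{t+1}^2$, a contradiction.
\end{IEEEproof}

\subsection{The rONE-L1 Stage}

\begin{thm}\label{thm:one}
There are $r_1>1$ and $R_1$, independent of $N$, $\sigma$ and $r$, with the following property. For each fixed $r\in(1,r_1]$, w.h.p., the rONE-L1 iterates \eqref{rone} satisfy
\[
\|x_t-x^o\|\le R_1\lambda_t\sqrt N
\]
for all $t\le T$ with $\lambda_t\ge\sigma$.
\end{thm}

\begin{IEEEproof}
Put $v_t=x_t+A^*z_t$. Then \eqref{rone} reads $x_{t+1}=S_{\lambda_t}(v_t)$ and
\begin{equation}\label{vform}
v_{t+1}=x_{t+1}+P\big(\bar x+\kappa v_t-(1+\kappa)x_{t+1}\big),
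\end{equation}
starting from $v_{-1}=0$. W.h.p., for every $i$,
\[
\bar x_i=\clip_{(s_i)_+\log N}(\xi_i^1)+\sigma\xi_i^2 .
\]
On this event \eqref{vform} coincides with a local recursion whose outputs are $w_t=x_{t+1}-\bar x$. We may thus assume \eqref{kashin}. We may also assume \eqref{eq:margin}, $\|x^o\|\le\sqrt N$, $\|\xi^2\|\le2\sqrt N$ and $\|\xi^2\|_1\le N$.

Fix $t<T$ with $\lambda_t\ge\sigma$, and write $w=w_t$. By Fact~\ref{margin},
\begin{align*}
\|x_{t+1}\|_1-\|\bar x\|_1&\ge\gamma\|Qw\|_1-\|Pw\|_1-2\sigma N\\
&\ge\gamma\|w\|_1-2\sqrt N\|Pw\|-2\sigma N .
\end{align*}
Set $\alpha=\gamma/C_0$. Using \eqref{kashin} and $\eta^{1/3}\le\lambda_t$, we obtain
\begin{equation}\label{lower}
\lambda_t\big(\|x_{t+1}\|_1-\|\bar x\|_1\big)\ge\alpha y_t\|w\|-3y_t\|Pw\|-3y_t^2 .
\end{equation}

The matching upper bound is the usual energy estimate for alternating direction methods \cite{Boyd}. Let $g=(v_t-x_{t+1})/\lambda_t$, which is a subgradient of $\|\cdot\|_1$ at $x_{t+1}$. Define $u_{t+1}=Pg$ and $u_0=0$, so that $\|u_t\|\le\sqrt N$. Define also $d_t=Q(x_t-\bar x)$. Equation \eqref{vform} says that $v_t=Qx_t+P\bar x+\lambda_tu_t$. It follows that
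\[
\lambda_tQg=d_t-d_{t+1},\quad Qw=d_{t+1},\quad Pw=\lambda_t(u_t-u_{t+1}).
\]
With $V_t=\|d_t\|^2+\lambda_t^2\|u_t\|^2$, and since $\lambda_{t+1}\le\lambda_t$,
\begin{align*}
&2\lambda_t\big(\|x_{t+1}\|_1-\|\bar x\|_1\big)\le2\lambda_t\langle g,w\rangle\\
&\quad=2\langle d_t-d_{t+1},d_{t+1}\rangle+2\lambda_t^2\langle u_{t+1},u_t-u_{t+1}\rangle\\
&\quad\le V_t-V_{t+1}-\|Pw\|^2 .
\end{align*}
Combine this with \eqref{lower} and $6y_t\|Pw\|-\|Pw\|^2\le9y_t^2$ to get
\[
V_{t+1}+2\alpha y_t\|w\|\le V_t+15y_t^2 .
\]
Also $V_{t+1}\le\|w\|^2+y_{t+1}^2$ and $V_0\le9N$.

Take $R=\max(30/\alpha,3/\lambda_0)$ and $r_1=1+\alpha/(2R)$. Lemma~\ref{scalar} gives $V_t\le R^2y_t^2$ by induction. Finally,
\[
\|x_{t+1}-x^o\|\le\|d_{t+1}\|+\|Pw\|+\sigma\|\xi^2\|\le Ry_{t+1}+4y_t .
\]
Hence $R_1=R+8$ suffices. The case $t=0$ follows from $\|x^o\|\le\sqrt N$.
\end{IEEEproof}

\subsection{Conditioning Near the True Support}

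To continue beyond time $T$ we need an inequality that holds for all vectors. Fact~\ref{rip} alone does not suffice, since $|\cS|$ is linear in $N$. The next lemma shows that the random support can be included at the cost of a constant. Its proof thins a larger random support, a device used for an $\ell_1$ estimate in \cite{Chen}.

\begin{lem}\label{relative}
There is a constant $\nu\in(0,1]$ such that, w.h.p.,
\begin{equation}\label{eq:relative}
\nu\|h\|\le\|Ph\|+\frac L{\sqrt N}\|h_{\cS^c}\|_1\qquad\text{for all }h\in\F^N .
\end{equation}
\end{lem}

\begin{IEEEproof}
Choose $p^+\in(p,1)$ with $\delta>\dT(p^+)$. Draw a $\mathrm{Bernoulli}(p^+)$ set $\cS^+$, and obtain $\cS$ by deleting each element independently with probability $\tau=1-p/p^+$. Let $J=\cS^+\setminus\cS$. Write $1_+$ for the coordinate projection onto $\cS^+$, and let $H=1_+P1_+$ act on $\F^{\cS^+}$.

\emph{Step 1: $H$ has few small eigenvalues.} Consider the model with density $p^+$ and the local recursion
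\[
v_0=\xi^1,\quad w_t=\clip_{s_+\log N}(v_t),\quad v_{t+1}=w_t-Pw_t ,
\]
where $s$ now indicates $\cS^+$. Given $\cS^+$ and $\Omega$, the entries of $(Q1_+)^t\xi^1$ are Gaussian with variance at most one. Hence, w.h.p., no entry in $\cS^+$ is clipped up to time $T$, and $w_t=(I-H)^tw_0$ with $w_0=1_+\xi^1$.

Adding \eqref{eq:margin} for $h$ and $-h$, at density $p^+$, gives $\gamma\|h\|_1\le\|h_{(\cS^+)^c}\|_1$ on $\ker A$. The vector $Qw_t$ equals $-Pw_t$ outside $\cS^+$. Thus
\[
\|w_t\|_1\le(1+1/\gamma)\sqrt N\|Pw_t\|.
\]
By Theorem~\ref{thm:deloc}, there is a constant $c\in(0,\frac12]$ such that, w.h.p., $\|Pw_t\|^2\ge c\|w_t\|^2-\eta^{2/3}N$ for $t\le T$. Therefore
\[
\|w_{t+1}\|^2\le\|Qw_t\|^2\le(1-c)\|w_t\|^2+\eta^{2/3}N,
\]
and $\|w_T\|^2\le2N(1-c)^T$ w.h.p.

Let $c_0=c/4$, and let $\Pi$ be the spectral projection of $H$ onto $[0,c_0)$. Then $\|w_T\|^2\ge(1-c/2)^T\|\Pi w_0\|^2$. So, w.h.p., $\|\Pi w_0\|^2\le2Ne^{-c'T}$ for a constant $c'>0$. Given $\cS^+$ and $\Omega$, the Paley--Zygmund inequality shows that $\|\Pi w_0\|^2\ge\frac12\operatorname{rank}\Pi$ with probability at least $1/12$. It follows that, w.h.p.,
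\begin{equation}\label{rank}
\operatorname{rank}\Pi\le4Ne^{-c'T}\le N/L^2 .
\end{equation}

\emph{Step 2: a violating vector is close to a small set.} Let $\nu\le1$, and suppose that a unit vector $h$ violates \eqref{eq:relative}. Then
\begin{equation}\label{violate}
\|Ph\|\le\nu,\qquad\|h_{\cS^c}\|_1\le\sqrt N/L .
\end{equation}
Extend operators on $\F^{\cS^+}$ by zero. Put $B=H^{-1}(I-\Pi)1_+P$, where $H$ is inverted on its spectral subspace for $[c_0,1]$. Then $B=BP$ and $\|B\|_{\rm op}\le1/c_0$. With $h_-=h-1_+h$, we have
\[
h':=h-Bh=\Pi h+(I-B)h_- .
\]
Thus $\|h-h'\|\le\nu/c_0$, and $h'$ belongs to
\[
\cH=\{\Pi a+(I-B)a':\ \|a\|\le1,\ \|a'\|_1\le\sqrt N/L\}.
\]
This set depends only on $\cS^+$ and $\Omega$. By \eqref{rank} and the usual bound for a maximum of sub-Gaussian variables,
\begin{align}
\E_\varsigma\sup_{h'\in\cH}\langle\varsigma,h'\rangle
&\le\E\|\Pi\varsigma\|+\frac{\sqrt N}L\,\E\|(I-B)^*\varsigma\|_\infty\notag\\
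&\le C\sqrt{N\log N}/L .\label{width}
\end{align}

\emph{Step 3: the deleted coordinates give a contradiction.} For a set $\mathcal I$ of indices, define
\[
[h]_{\mathcal I}=\Big(\sum_{i\in\mathcal I}\min(|h_i|^2,1/s_0)\Big)^{1/2}.
\]
This quantity is 1-Lipschitz in $h$, and each summand is $(2/\sqrt{s_0})$-Lipschitz. Condition on $\cS^+$ and $\Omega$. Fact~\ref{sampling} and \eqref{width} give
\[
\E\sup_{h'\in\cH}\big(\tau[h']_{\cS^+}^2-[h']_J^2\big)\le C\log^3N/L\to0 .
\]
The supremum is nonnegative because $0\in\cH$. Hence, w.h.p.,
\begin{equation}\label{thin}
[h']_J^2\ge\tau[h']_{\cS^+}^2-o(1)\qquad\text{for all }h'\in\cH .
\end{equation}

Return to the unit vector $h$. At most $s_0$ of its entries exceed $s_0^{-1/2}$ in modulus, and the other entries have joint norm at most $[h]_\cG$. Applying Fact~\ref{rip} to the large entries gives
\[
\|Ph\|+[h]_\cG\ge c_1:=\big(1+\sqrt{2/\delta}\big)^{-1}.
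\]
By \eqref{violate}, $[h]_{\cS^c}^2\le\|h_{\cS^c}\|_1/\sqrt{s_0}=o(1)$. Since $J\subset\cS^c$ and $\cS\subset\cS^+$,
\[
[h']_J\le\frac\nu{c_0}+o(1),\qquad[h']_{\cS^+}\ge c_1-\nu-\frac\nu{c_0}-o(1).
\]
For a sufficiently small constant $\nu$, this contradicts \eqref{thin}.
\end{IEEEproof}

\subsection{Exact Recovery}

Algorithm 1 appends a finishing stage to rONE-L1. Each iteration of either stage uses $A$ and $A^*$ once. The algorithm is not given the support or the $\ell_1$ norm of the signal.

\smallskip
{\flushleft\footnotesize
\begin{tabular}{@{}r@{ }p{0.9\columnwidth}@{}}
\hline
\multicolumn{2}{l}{Algorithm 1: rONE-L1 With a Finishing Stage}\\
\hline\hline
\multicolumn{2}{l}{Input: $A$, $b$, $\lambda_0$, $r$. Set $\lambda_t=\lambda_0r^{-t}$ and take $T,L$ from \eqref{scales}.}\\
1. & Compute $x_0,\dots,x_T$ by \eqref{rone}.\\
2. & Set $\widehat\cS=\{i:|(x_T)_i|>\sqrt{\lambda_T}\}$.\\
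3. & for $t=T,T+1,\dots$ do\\
4. & \quad $v=x_t+A^*(b-Ax_t)$;\\
5. & \quad $(x_{t+1})_i=v_i$ if $i\in\widehat\cS$, and $(x_{t+1})_i=S_{L\lambda_t}(v_i)$ otherwise;\\
6. & end for\\
\multicolumn{2}{l}{Output: $x_t$, at any time $t$.}\\
\hline
\end{tabular}}
\smallskip

\begin{thm}\label{thm:main}
Let $\delta>\dT(p)$ and $\lambda_0>0$. There are $r_0>1$ and $R_0$, independent of $N$ and $\sigma$, with the following property. For each fixed $r\in(1,r_0]$, w.h.p., the iterates of Algorithm 1 satisfy
\[
\|x_t-x^o\|\le R_0\lambda_0r^{-t}\sqrt N
\]
simultaneously for all $t\ge0$ with $\lambda_t\ge\sigma$. In particular, w.h.p.:
\begin{enumerate}
\item If $\sigma=0$, then $x_t\to x^o$. For all $\varepsilon\in(0,\frac12)$, relative error $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ transforms, that is, $O(N\log N\log(1/\varepsilon))$ arithmetic operations.
\item If $0<\sigma\le\lambda_0$, the last iterate with $\lambda_t\ge\sigma$ has mean squared error $O(\sigma^2)$ per entry.
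\end{enumerate}
\end{thm}

\begin{IEEEproof}
Take $r\le r_1$. Theorem~\ref{thm:one} covers $t\le T$, and nothing more is needed unless $\lambda_T\ge\sigma$.

We first bound the size $d$ of the symmetric difference $\cS\triangle\widehat\cS$. Every index in it satisfies
\[
|(x_T-x^o)_i|\ge\sqrt{\lambda_T}\quad\text{or}\quad0<|x_i^o|\le2\sqrt{\lambda_T}.
\]
By Theorem~\ref{thm:one}, at most $R_1^2\lambda_TN$ indices are of the first kind. The expected number of the second kind is $O(\sqrt{\lambda_T}N)$. Thus $d\le\lambda_T^{1/3}N$ w.h.p. Since $\lambda_T=\lambda_0r^{-T}$, this gives
\begin{equation}\label{detect}
L\sqrt{d/N}\le\nu/2 .
\end{equation}
We work on the event where Theorem~\ref{thm:one}, \eqref{eq:relative}, \eqref{detect} and $\|\xi^2\|\le2\sqrt N$ all hold. The rest of the proof is deterministic.

Let $t\ge T$ with $\lambda_t\ge\sigma$. Put $h_t=x_t-x^o$ and $h=h_{t+1}$. Lines 4 and 5 give
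\begin{equation}\label{step}
h=Qh_t+\sigma P\xi^2-L\lambda_tg,
\end{equation}
where $g_i=0$ on $\widehat\cS$, and $g_i$ is a subgradient of $|\cdot|$ at $(x_{t+1})_i$ elsewhere. Outside $\cS\cup\widehat\cS$ we have $\langle g_i,h_i\rangle=|h_i|$. Therefore
\[
\langle g,h\rangle\ge\|h_{\cS^c}\|_1-\|h_{\cS\triangle\widehat\cS}\|_1\ge\|h_{\cS^c}\|_1-\sqrt d\,\|h\| .
\]
By \eqref{eq:relative} and \eqref{detect},
\[
L\lambda_t\langle g,h\rangle\ge y_t\big(\tfrac\nu2\|h\|-\|Ph\|\big).
\]
Take the inner product of \eqref{step} with $2h$. Using
\[
2\langle Qh_t,h\rangle\le\|h_t\|^2+\|h\|^2-\|Ph\|^2
\]
and $\sigma\|\xi^2\|\le2y_t$, we obtain
\begin{align*}
\|h\|^2+\nu y_t\|h\|&\le\|h_t\|^2+6y_t\|Ph\|-\|Ph\|^2\\
&\le\|h_t\|^2+9y_t^2 .
\end{align*}

Lemma~\ref{scalar} applies with $\alpha=\nu/2$, $V=\|h_t\|^2$, $V'=\|h\|^2$ and $E=\|h\|$. Take
\[
R_0=\max(R_1,60/\nu),\qquad r_0=\min\big(r_1,1+\nu/(4R_0)\big).
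\]
Starting from $\|h_T\|\le R_1y_T$, induction gives $\|h_t\|\le R_0y_t$ for all the stated $t$.

Since $\|x^o\|^2/N\to p$ in probability, claim 1) follows. For claim 2), the last admissible $t$ has $\lambda_t<r\sigma$.
\end{IEEEproof}

\section{Conclusion}

We have shown that Bernoulli--Gaussian signals can be recovered from randomly sampled Fourier or Walsh--Hadamard coefficients, throughout the region below the DT curve, with a bounded number of fast transforms per digit and a bounded amplification of white noise. This holds although the restricted isometry and Euclidean sharpness constants of these matrices can deteriorate with the dimension. The iterates have flat spectra until the support is known up to a fraction of errors smaller than every power of $1/\log N$, and from then on a uniform inequality is available.

Three parts of the numerical evidence in \cite{Yang} are not proved here. First, for rONE-L1 without the finishing stage, Theorem~\ref{thm:one} reaches relative error $\exp(-c(\log N)^{1/3})$. This covers every fixed tolerance but does not identify the limit of that algorithm. Second, the DCT lacks the symmetry used in Lemma~\ref{words} and is not covered. Third, our bound on $r-1$ is conservative, and we make no claim about the particular value of $r$ recommended in \cite{Yang}.

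\end{document}
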